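# A Subexponential Extended Formulation for the Matchable Set Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set of vertices of a graph is matchable if it induces a subgraph having a perfect matching. We prove that, for every graph on $n$ vertices, the convex hull of the matchable sets is a projection of a polyhedron with $2^{O(\sqrt n\,\log^{5/2} n)}$ facets. This polytope is a linear image of the matching polytope, for which $2^{\Omega(n)}$ facets are necessary in the worst case. For graphs having at most polylogarithmically many vertex-disjoint odd circuits, our bound is quasi-polynomial. Whether polynomial size is possible for all graphs remains open.

## 1 Introduction

Let $G=(V,E)$ be a graph with $n\ge 2$ vertices. A set $X\subseteq V$ is *matchable* if $G[X]$ has a perfect matching, and the *matchable set polytope* $Q(G)$ is the convex hull of the incidence vectors of the matchable sets. Optimizing over $Q(G)$ is the matching problem with weights, of either sign, on the vertices.

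Balas and Pulleyblank described $Q(G)$ by linear inequalities, first for bipartite graphs [2] and then in general [3]. Cunningham and Green-Krótki [7] gave a combinatorial separation algorithm. Cunningham and Geelen [5] expressed $Q(G)$ as a slice of the base polytope of a matroid represented by the Tutte matrix, and so obtained a strongly polynomial separation algorithm. Their theory of path-matchings arose from this application.

The *extension complexity* $\mathrm{xc}(P)$ of a polytope $P$ is the least number of inequalities in a linear system whose solution set has $P$ as a linear image. Equations are not counted. Edmonds' matching polytope [9] is mapped onto $Q(G)$ by taking degrees, and for bipartite graphs this gives a formulation of polynomial size. However, Rothvoß [19] proved that the matching polytope of $K_n$ has extension complexity $2^{\Omega(n)}$, and a recent preprint [17] extends this to semidefinite formulations. The general upper bounds that $Q(G)$ inherits from the matching polytope [10], [20] are therefore exponential. The matroid description of [5] does not by itself do better. Small formulations are known for special classes, such as regular matroids [1], but matroid polytopes can have exponential extension complexity [18].

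We show that the exponential lower bound for matching does not survive the projection onto the vertices. We know of no earlier bound of the form $2^{o(n)}$ that holds for all graphs.

### The main theorem

**Theorem 1.1** *For every graph $G$ on $n$ vertices,*
$$\mathrm{xc}(Q(G))\le 2^{O(\sqrt n\,\log^{5/2}n)}.$$

A graph is *factor-critical* if the deletion of any one vertex leaves a graph with a perfect matching. For an integer $s\ge1$, let $\nu_s(G)$ be the largest number of vertex-disjoint factor-critical subgraphs of $G$, each having more than $s$ vertices. We prove the following more precise result. All implied constants in this paper are absolute.

**Theorem 1.2** *For every graph $G$ on $n$ vertices and every integer $s\ge 1$,*
$$\mathrm{xc}(Q(G))\le 2^{O(s\log^2 n+\nu_s(G)\log^3 n)}.$$

**Proof of Theorem 1.1 from Theorem 1.2:** We have $\nu_s(G)\le n/s$. Take $s=\lceil\sqrt{n\log n}\,\rceil$. ∎

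These are existence theorems, and we make no claim about the time needed to construct the formulations. They do not decide whether $\mathrm{xc}(Q(G))$ is always polynomial. Nor do we prove a corresponding bound for the whole base polytope of the matroid in [5].

### Polyhedra

We write $\chi^S$ for the incidence vector of a set $S$, and $x(S)$ for $\sum(x_v:v\in S)$. The set of edges with exactly one end in $S$ is $\delta(S)$.

A *Tutte system* is a collection $\Pi=(Z;S_1,\dots,S_k)$ of pairwise disjoint subsets of $V$ such that each $|S_i|$ is odd and every edge of $\delta(S_i)$ has an end in $Z$. We use the theorem of [3] in the following form.

**Theorem 1.3 (Balas and Pulleyblank)** *$Q(G)$ is the set of all $x\in\mathbf R^V$ satisfying $0\le x\le 1$ and, for every Tutte system,*
$$x(Z)+\sum_{i=1}^k\bigl(|S_i|-x(S_i)\bigr)\ \ge\ k. \tag{1}$$
*It is enough to take the systems in which every $G[S_i]$ is connected.*

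The slack of (1) at a matchable set $X$ is
$$\sigma(\Pi,X)=|Z\cap X|+\sum_{i=1}^k|S_i\setminus X|-k .$$

### Protocols

We use the connection between formulations and communication due to Yannakakis [23]; see also [10]. Two players know $G$ and $s$. Alice is given a Tutte system $\Pi$ and Bob is given a matchable set $X$. A function of $(\Pi,X)$ has *cost* at most $t$ if its value is determined by the transcript of a deterministic protocol that exchanges at most $t$ bits.

**Theorem 1.4** *The function $\sigma$ is a sum of $O(n)$ nonnegative functions, each of cost $O(s\log^2n+\nu_s(G)\log^3n)$.*

**Proof of Theorem 1.2 from Theorem 1.4:** The inputs that produce a given transcript form a product set. Hence, if $t$ is the cost in Theorem 1.4, we can write
$$\sigma(\Pi,X)=\sum_{j=1}^N a_j(\Pi)\,b_j(X),$$
where $a_j,b_j\ge0$ and $N=O(n2^t)$. Consider the system consisting of $0\le x\le1$, $\lambda\ge0$, and the equations
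$$x(Z)+\sum_{i}\bigl(|S_i|-x(S_i)\bigr)-k=\sum_j a_j(\Pi)\lambda_j\qquad(\Pi\text{ a Tutte system}).$$
Each matchable set $X$ gives the solution $x=\chi^X$, $\lambda_j=b_j(X)$. Conversely, every solution satisfies (1). By Theorem 1.3 the solution set projects onto $Q(G)$, and the system has $2n+N$ inequalities. ∎

Although $\sigma$ involves no edge weights, the proof of Theorem 1.4 introduces them. Each player solves a weighted matching problem, with the same generic weights, and the two dual solutions are compared. Where they first differ, only the sign of the difference is kept. These signs give an exact decomposition of $\sigma$ into nonnegative terms. The comparison resembles that of two stable partitions in the roommates problem [21].

The terms are cheap to compute when Bob's blossoms are small. The other ingredient of the proof is therefore a way to destroy all of his large blossoms, by deleting a few vertices without increasing the slack.

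Section 2 gives applications. Section 3 treats the dual solutions, Section 4 the deletion, and Section 5 the comparison.

## 2 Applications

We use the fact that extension complexity does not increase on passing to a face or to a linear image.

### Few disjoint odd circuits

A factor-critical graph with more than one vertex contains an odd circuit. So Theorem 1.2 with $s=1$ has the following consequence.

**Corollary 2.1** *If $G$ has at most $p$ vertex-disjoint odd circuits, where $p\ge1$, then $\mathrm{xc}(Q(G))\le n^{O(p\log^2 n)}$.* ∎

### Disjoint paths

For $T\subseteq V$, a *$T$-path* is a path that joins two distinct vertices of $T$ and has no internal vertex in $T$.

**Corollary 2.2** *The convex hull of the incidence vectors of the sets of ends of families of vertex-disjoint $T$-paths has extension complexity $2^{O(\sqrt n\log^{5/2}n)}$.*

**Proof:** We use Gallai's construction [11]. Replace each vertex outside $T$ by two adjacent copies, and each edge by all edges between copies of its ends. Call the result $G'$. A set $Y\subseteq T$ is the set of ends of such a family if and only if $Y$, together with all the new copies, is matchable in $G'$. So the polytope is a projection of a face of $Q(G')$, and $G'$ has at most $2n$ vertices. ∎

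### Degree sequences

Polyhedra of degree sequences were studied in [6].

**Corollary 2.3** *Let $G$ have $m\ge2$ edges, and let $b\in\mathbf Z^V$ be nonnegative. The convex hull of the degree sequences of the spanning subgraphs with degrees at most $b$ has extension complexity $2^{O(\sqrt m\log^{5/2}m)}$.*

**Proof:** We use a variant of Tutte's construction [22]. Take $\min(b_v,\deg v)$ copies of each vertex $v$. For each edge $e=uv$, take two adjacent vertices $e_u,e_v$, and join $e_u$ to the copies of $u$ and $e_v$ to the copies of $v$. The resulting graph $G'$ has at most $4m$ vertices. Take the face of $Q(G')$ on which every $e_u$ is covered, and add up the coordinates of the copies of each vertex. The image is the required polytope. ∎

### Small stable sets

The next result does not need Theorem 1.4, but it introduces a device used later. Suppose that the first member of a sequence has some property and the last does not. *Binary search* then finds, with logarithmically many tests, a member that has the property and whose successor does not. The searches below are those of Karchmer and Wigderson [14], and their use for slack matrices follows [13] and [12].

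**Proposition 2.4** *If every stable set of $G$ has at most $p$ vertices, then $\mathrm{xc}(Q(G))\le n^{O(p\log n)}$.*

**Proof:** Consider the systems in which each $G[S_i]$ is connected. We have $k\le p$. Call a vertex a *witness* if it lies in $Z\cap X$ or in some $S_i\setminus X$. It is enough to find $k$ witnesses with $O(k\log^2n)$ bits, since $\sigma$ is then the sum of the indicators of the other witnesses.

Alice names a vertex $v_i$ of each $S_i$, and Bob says which of these are outside $X$. Suppose that fewer than $k$ witnesses are known, and let $W$ consist of those in $Z$. More than $|W|$ of the sets $S_i$ contain no known witness, while $G[X]-W$ has at most $|W|$ odd components. So one of these sets has $v_i$ in a component $K$ that is even or contains another $v_j$.

The players next find a vertex $u$ in exactly one of $S_i$ and $K$. They take $u=v_j$ if possible. Otherwise they halve $V$ repeatedly and compare parities.

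If $u\in K$, binary search on a path in $K$ from $v_i$ to $u$ finds an edge leaving $S_i$, and hence a new witness in $Z$. If $u\in S_i$, binary search on a path in $G[S_i]$ finds an edge leaving $K$, and hence a new witness in $S_i\setminus X$. ∎

## 3 Blossom structures

Let $H$ be a factor-critical graph with vertex-set $U$ and real edge weights $w$. A *structure* for $H,w$ consists of the following.

- A laminar family of subsets of $U$, called *nodes*, that includes $U$ and all singletons. The nodes that are not singletons are *blossoms*. The *children* of a blossom are the maximal nodes properly contained in it.
- For each blossom, a cyclic order of its children, which are odd in number. Consecutive children are *neighbours*, and are joined by a specified edge of $H$, their *link*.
- A *value* $y_K$ for each node $K\ne U$, nonnegative if $K$ is a blossom.

We require that
$$\bar w_e=w_e-\sum(y_K:e\in\delta(K))$$
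be nonnegative for every edge and zero for every link.

Every node has odd size and induces a factor-critical subgraph. For each $u\in U$ there is a perfect matching $N_u$ of $H-u$, made of links, that has one edge in $\delta(K)$ for each node $K$ not containing $u$, and none for each node containing $u$. To construct it, pair the children of $U$ not containing $u$ along the cycle, and continue recursively inside each child.

The following fact is a standard consequence of Edmonds' algorithm.

**Lemma 3.1** *Every weighted factor-critical graph has a structure.*

**Proof:** Run Edmonds' algorithm for minimum-weight perfect matching [9], in the form of [4, Section 5.3]. It maintains nested odd cycles and values satisfying the conditions above. As $H$ has no perfect matching, it stops with an alternating tree whose inner nodes are single vertices and whose outer nodes are adjacent only to inner nodes. Deleting the set $I$ of inner vertices leaves at least $|I|+1$ odd components. Since $H$ is factor-critical, $I=\emptyset$. So the tree is a single outer node, and this node is $U$ because $H$ is connected. ∎

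A structure is *strict* if every blossom other than $U$ has positive value, and $\bar w_e>0$ for every edge that is not a link. For $u\in K\ne U$, put
$$\rho_K(u)=\sum(y_L: u\in L\subseteq K).$$
Let $uv$ be an edge, and let $K\ni u$ and $L\ni v$ be disjoint nodes of a strict structure. The definitions give
$$\rho_K(u)+\rho_L(v)\le w_{uv}, \tag{2}$$
*with equality if and only if $K,L$ are neighbours and $uv$ is their link.*

For an edge $e=uv$, let $\mathcal F_e$ be the set of vectors $\chi^{\{e\}}+\chi^N+\chi^{N'}$, where $N$ and $N'$ are perfect matchings of $H-u$ and $H-v$. We call $w$ *generic* for $H$ if, for all edges $e,f$, the set $\mathcal F_e\cup\mathcal F_f$ has a unique vector of minimum weight. Formulas like those in the next proof are used by Cygan, Gabow, and Sankowski [8] to recover blossoms from the weights of near-perfect matchings.

**Lemma 3.2** *Consider a structure for $H,w$.*

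(a) *Every value has the form $\frac12 wa$, where $a$ is an integral vector with $\|a\|_1\le 2|U|$.*

(b) *If $w$ is generic, then the structure is strict.*

(c) *If $w$ is generic and integral, and $\|w'-w\|_\infty<1/(2|U|)$, then the same nodes and links, with suitable values, form a strict structure for $w'$.*

**Proof:** For $e=uv$ put $z_e=\chi^{\{e\}}+\chi^{N_u}+\chi^{N_v}$. Then $\|z_e\|_1=|U|$. Using only the equations $\bar w_f=0$ for links $f$, we get $w(N_u)=\sum(y_K:u\notin K)$, and hence
$$wz_e=\bar w_e+2\sum(y_K:\{u,v\}\not\subseteq K).$$
We obtain three identities.

1. If $e$ is not a link, and $f$ is a link between children of the smallest blossom containing both ends of $e$, then $\bar w_e=w(z_e-z_f)$.
2. If $K\neq U$ is a blossom, $f$ is a link between children of $K$, and $e$ links $K$ to a neighbour, then $2y_K=w(z_e-z_f)$.
3. If $e=uv$ links $\{u\}$ to a neighbour, then $2y_{\{u\}}=w_e+w(N_v)-w(N_u)$.

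These prove (a).

Any perfect matching $N$ of $H-u$ satisfies
$$w(N)=\bar w(N)+\sum_K y_K\,|N\cap\delta(K)|\ \ge\ w(N_u),$$
because nodes are odd and $N$ covers the same vertices as $N_u$. So $z_e$ has minimum weight in $\mathcal F_e$. In the first two identities, $e$ is in the support of $z_e$ but not of $z_f$. Genericity therefore gives $wz_e\ne wz_f$, which proves (b).

For (c), choose values that satisfy the link equations for $w'$. This can be done from the smallest blossoms upward, because the incidence matrix of an odd circuit is nonsingular. The identities hold for these values and $w'$. The right-hand sides of the first two are at least $1$ for $w$, and change by less than $1$. So they remain positive. ∎

### Choosing the weights

Let $r$ be a new vertex. For a matchable set $X$, let $G_X$ be obtained from $G[X]$ by adding $r$ and joining it to every vertex of $X$. This graph is factor-critical.

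Put $R=n^{10}$. Weights will be defined on all pairs of elements of $V\cup\{r\}$. A *coarse weighting* gives weight $R^2$ to each nonadjacent pair of vertices of $G$, and a weight in $\{1,\dots,R\}$ to every other pair. A *refinement* of a coarse weighting $w^0$ is a weighting $w^0+R^{-2}w^1$, where $w^1$ has entries in $\{1,\dots,R\}$.

**Lemma 3.3** *There is a list of $n+1$ coarse weightings such that, for each matchable set $X$, one of them is generic for $G_X$. Each coarse weighting has a list of $n^2+1$ refinements such that, for each family of disjoint odd subsets of $V$, one of them is generic for the complete graphs on all members of the family.*

**Proof:** This is the isolation argument of [16], in the form of [15]. Choose the free entries independently and uniformly. Fix a set $\mathcal F$ of vectors with entries in $\{0,1,2\}$, and fix all weights except $w_g$. The minimum weight in $\mathcal F$ is a concave function of $w_g$ with at most two breakpoints. Two minimizers can differ in coordinate $g$ only at a breakpoint. There are at most $n^2$ coordinates, so the minimizer fails to be unique with probability at most $2n^2/R$.

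For a given $X$, or a given family, there are at most $n^4$ sets $\mathcal F_e\cup\mathcal F_f$ to consider. So a random choice fails with probability at most $1/2$. There are at most $2^n$ sets $X$ and at most $2^{n^2}$ families. Independent choices therefore give the required lists with positive probability. ∎

Both players know these lists.

## 4 Removing the large blossoms

Bob announces a coarse weighting from the list that is generic for $G_X$, and fixes a structure for it. In this section all nodes are nodes of that structure.

For $D\subseteq X$, define
$$\mathrm{price}(D)=|\{i:|S_i\cap D|\text{ is odd}\}|-|Z\cap D|.$$
The price of a disjoint union is at most the sum of the prices of its parts.

**Lemma 4.1** *With $O(\log n+\nu_s(G)\log^3n)$ bits, the players can agree on a set $D\subseteq X$ such that:*

(a) *$\mathrm{price}(D)\le0$;*

(b) *every node contained in $X\setminus D$ has at most $s$ vertices;*

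(c) *the maximal nodes contained in $X\setminus D$ can be partitioned into pairs of neighbours.*

**Proof:** Call a node *large* if it contains $r$ or has more than $s$ vertices. The maximal nodes that are not large are the *atoms*. They partition $X$, and each induces a connected subgraph of $G$.

Bob forms two matchings on the set of atoms. The first, $M_0$, consists of the edges of $N_r$ that join different atoms. It is perfect.

The second, $M_1$, uses only links between neighbouring atoms. In the cycle of each large blossom, Bob takes a maximum matching of the children that are atoms. This leaves one atom exposed if the blossom has no large child, none if it has exactly one, and at most $t$ if it has $t\ge2$.

The large nodes form a rooted tree. Its leaves other than $\{r\}$ are disjoint, and induce factor-critical subgraphs of $G$ with more than $s$ vertices. So the tree has at most $\nu_s(G)+1$ leaves, and $M_1$ leaves at most $3\nu_s(G)$ atoms exposed.

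The exposed atoms are the ends of disjoint alternating paths of $M_0\cup M_1$. Bob announces the number of paths, and the players treat them one at a time. Consider such a path
$$K_0,e_1,K_1,\dots,e_m,K_m .$$
Here $m$ is odd, $e_t\in M_0$ for odd $t$, and $e_t\in M_1$ for even $t$.

The *label* $\ell(e)$ of an edge $e$ of $G$ is $a$ if $e$ has an end in $S_a$, and is $0$ if it has an end in none of these sets. This is well defined because $\Pi$ is a Tutte system. A label can be made known to both players with $O(\log n)$ bits. We need two observations.

First, *if two distinct vertices are ends of edges with the same label, then together they have price at most $0$.* Indeed, for a label $a\neq0$ both vertices lie in $S_a\cup Z$, and for the label $0$ neither lies in any $S_a$.

Second, call an index $t$, with $0<t<m$, a *switch* if $\ell(e_t)\ne\ell(e_{t+1})$. *If $t$ is a switch, then a vertex of $K_t\cap Z$ can be found with $O(\log^2n)$ bits.* For one of the two edges has a label $a\ne0$, and its end $u$ in $K_t$ lies in $S_a\cup Z$. The end $v$ in $K_t$ of the other edge is not in $S_a$. If $u\notin Z$, binary search on a path from $u$ to $v$ in $G[K_t]$ finds an edge leaving $S_a$, and so a vertex of $Z$.

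The *left anchors* are $0$ and the odd switches. The *right anchors* are $m$ and the even switches.

**Claim** *With $O(\log^3n)$ bits the players can find a left anchor $i$ and a right anchor $j>i$ such that $\ell(e_{i+1})=\ell(e_j)$.*

They maintain a left anchor $i$ and a right anchor $j>i$, beginning with $0$ and $m$. Put $t=\lceil(i+j)/2\rceil$ and $c=\ell(e_t)$.

If $\ell(e_{i+1})=c$, put $i'=i$. Otherwise binary search finds a switch $i'$ with $i<i'<t$ and $\ell(e_{i'+1})=c$. Similarly, put $j'=j$ if $\ell(e_j)=c$, and otherwise find a switch $j'$ with $t\le j'<j$ and $\ell(e_{j'})=c$.

If $i'$ is a right anchor, replace $j$ by $i'$. Otherwise, if $j'$ is a left anchor, replace $i$ by $j'$. In the remaining case, $i',j'$ is the required pair. Each replacement at least halves $j-i$, and each round examines $O(\log n)$ labels. This proves the claim.

With $i,j$ as in the claim, the players put the following vertices into $D$.

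- They take the end of $e_1$ in $K_0$ and the end of $e_m$ in $K_m$.
- If $i>0$, they take a vertex of $K_i\cap Z$ and the end of $e_{i+1}$ in $K_{i+1}$.
- If $j<m$, they take a vertex of $K_j\cap Z$ and the end of $e_j$ in $K_{j-1}$.

There is one exception. If both anchors are switches and $j=i+1$, then the last two steps contribute only the two vertices of $Z$.

In the exceptional case we have four vertices, two of them in $Z$, so the price is at most $0$. In every other case, the chosen vertices include an end of $e_{i+1}$ and a different vertex that is an end of $e_j$. These two have price at most $0$, by the first observation. The other chosen vertices fall into pairs, one for each anchor that is a switch. Each pair consists of a vertex of $Z$ and a vertex of $K_0$ or $K_m$, and so has price at most $0$. Summing over the paths proves (a).

Every large node contains $r$ or an exposed atom, and every exposed atom meets $D$. This proves (b).

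The atoms that avoid $D$ are paired by the remaining edges of $M_1$. Every other atom $K$ contains exactly one vertex $d$ of $D$. For each blossom $B$ with $d\in B\subseteq K$, the children of $B$ not containing $d$ are consecutive and even in number, so they can be partitioned into pairs of neighbours. This accounts for all maximal nodes contained in $X\setminus D$, and proves (c). ∎

## 5 Proof of the decomposition theorem

**Proof of Theorem 1.4:** All of our protocols have the same opening. Bob announces his coarse weighting, and the players find $D$ as in Lemma 4.1. Put
$$X'=X\setminus D,\qquad I=\{i:|S_i\cap D|\text{ is even}\},\qquad S_i'=S_i\setminus D\quad(i\in I).$$
The sets $S_i'$ are odd, and
$$\sigma(\Pi,X)=-\mathrm{price}(D)+\sum_{i\notin I}|S_i\setminus X|+\sigma', \tag{3}$$
where
$$\sigma'=|Z\cap X'|+\sum_{i\in I}|S_i'\setminus X'|-|I|.$$
The first term of (3) is nonnegative, and Alice can announce it. The second is a sum of $n$ indicators, each requiring $O(1)$ further bits. It remains to decompose $\sigma'$.

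To complete the opening, Alice announces a refinement $w$ from the list of Lemma 3.3 that is generic for the complete graph on every $S_i'$. She fixes a structure for each of these complete graphs, and assigns to the node $S_i'$ itself the value $+\infty$. Her structures are strict, by Lemma 3.2(b). Bob keeps his nodes and links, and changes his values as in Lemma 3.2(c) to obtain a strict structure for $w$.

By Lemma 3.2(a), each of Bob's values can be written with $O(\log n)$ bits, and each of his sums $\rho_K(u)$ is at most $(n+1)^2(R+1)<R^2/2$. Hence his structure also satisfies (2), with strict inequality, for nonadjacent vertices $u,v\in X$.

**The signs.** A set $K\subseteq X'$ is *common* if it is a node for both players, and the nodes properly contained in $K$ are the same, and have the same values, for both. Every singleton in $X'\cap S_i'$ is common, and so is every node inside a common node. A common node has at most $s$ vertices, by Lemma 4.1(b).

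For a common node $K$, let $\Delta(K)$ be Bob's value of $K$ minus Alice's. If $K$ is not one of the sets $S_i'$, then for every $u\in K$, Bob's $\rho_K(u)$ exceeds Alice's by exactly $\Delta(K)$.

Put $T=Z\cup\bigcup_{i\in I}S_i'$. For each of Bob's nodes $K\subseteq X'$, define
$$\beta(K)=\begin{cases}\operatorname{sign}\Delta(K),&\text{if $K$ is common},\\ 1,&\text{if $K$ is not common and meets $T$},\\ 0,&\text{otherwise.}\end{cases}$$
For each of Alice's nodes $K$, define
$$\alpha(K)=\begin{cases}-\operatorname{sign}\Delta(K),&\text{if $K$ is common},\\ 1,&\text{otherwise.}\end{cases}$$

Let $\gamma$ be the sum of $\operatorname{sign}\Delta(K)$ over the maximal common nodes. Let $\mathcal P$ be the set of pairs in Lemma 4.1(c). Let $\mathcal B$ consist of Bob's blossoms that lie in $X'$ and are not common, and let $\mathcal A$ consist of Alice's blossoms that are not common. We write $K\prec B$ when $K$ is a child of $B$ in the relevant structure. Then
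$$\sum_{\{K,L\}\in\mathcal P}\bigl(\beta(K)+\beta(L)\bigr)+\sum_{B\in\mathcal B}\Bigl(\sum_{K\prec B}\beta(K)-\beta(B)\Bigr)=\gamma+|Z\cap X'|. \tag{4}$$
Indeed, each member of $\mathcal B$ occurs once with each sign. What remains are the maximal common nodes and the singletons that are not common. Among the latter, $\beta$ is $1$ precisely on those in $Z$.

In the same way, since $\alpha(S_i')=1$ whether or not $S_i'$ is common,
$$\sum_{A\in\mathcal A}\Bigl(\sum_{K\prec A}\alpha(K)-1\Bigr)=-\gamma+\sum_{i\in I}|S_i'\setminus X'|-|I|. \tag{5}$$
The right-hand sides of (4) and (5) add up to $\sigma'$. We show that the terms on the left are nonnegative, and then consider their cost.

**Claim 1** *Let $K,L\subseteq X'$ be neighbours for Bob. If $\beta(K)=-1$, then $\beta(L)=1$. If $K$ is common and $\beta(K)=\beta(L)=0$, then $L$ is common and $K,L$ are neighbours for Alice.*

In both cases $K$ is common, so it lies in some $S_i'$. Let $uv$ be the link, with $u\in K$. It is an edge of $G$, and $v\notin D$. So $v\in S_i'\cup Z$, and $L$ meets $T$. If $L$ is not common, then $\beta(L)=1$.

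If $L$ is common, then $L\subseteq S_i'$. Inequality (2) holds for Alice, and holds with equality for Bob. Thus $\Delta(K)+\Delta(L)\ge0$, with equality only if $K,L$ are neighbours for Alice. This proves Claim 1.

**Claim 2** *Let $K,L$ be neighbours for Alice. If $\alpha(K)=-1$, then $\alpha(L)=1$. If $\alpha(K)=\alpha(L)=0$, then $K,L$ are neighbours for Bob.*

In both cases $K$ is common. If $L$ is not common, then $\alpha(L)=1$. Otherwise, apply (2) to the ends of Alice's link. It holds for Bob, and holds with equality for Alice. Thus $\Delta(K)+\Delta(L)\le0$, with equality only if $K,L$ are neighbours for Bob. This proves Claim 2.

**Claim 3** *Every term on the left of (4) and (5) is nonnegative.*

By Claims 1 and 2, any two neighbours have nonnegative sum. This deals with $\mathcal P$.

Now consider a blossom in $\mathcal B$, with the numbers $\beta$, or in $\mathcal A$, with the numbers $\alpha$. If some child has a nonzero number, then some child has the number $1$. The other children can be partitioned into pairs of neighbours. So the sum over all children is at least $1$, as required.

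Suppose that all children of $B\in\mathcal B$ have $\beta=0$. If $B$ avoids $T$, its term is $0$. Otherwise some child meets $T$, and so is common. By Claim 1, applied around the cycle, all the children are common, and consecutive ones are neighbours for Alice. They therefore form a cycle inside the cycle of one of her blossoms, and so they are all the children of that blossom. Each has $\Delta=0$. Hence $B$ is common, a contradiction.

Finally, suppose that all children of $A\in\mathcal A$ have $\alpha=0$. They are common, and by Claim 2 they are all the children of one of Bob's blossoms. Hence $A$ is common, again a contradiction. This proves Claim 3.

**The cost.** The players can *inspect* a set $W$ of at most $2s$ vertices with $O(s\log n)$ bits. One of them names $W$. Bob sends the forest of his nodes contained in $W\cap X'$, with their values. Alice can then determine and announce which of these nodes are common, and the numbers $\alpha$ and $\beta$ of all nodes inside $W$ for which they are defined.

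One inspection evaluates a term of (4), or a term of (5) with $|A|\le s$. Each player numbers the pairs and blossoms in his or her own structures, and a blossom that turns out to be common contributes zero.

It remains to treat a blossom $A$ of Alice with $|A|>s$. Such a blossom is never common.

**Claim 4** *If $|A|>s$, then $O(\log n)$ inspections and $O(\log^2 n)$ further bits suffice to find a child of $A$ with $\alpha=1$.*

A child with more than $s$ vertices will do, so assume that there is none. By Claim 2, it is enough to find a child with $\alpha\ne0$. Write the children in cyclic order as $K_0,K_1,\dots$, extending the sequence periodically, and inspect $K_0$ and $K_1$.

If both have $\alpha=0$, they are neighbouring children of one of Bob's blossoms $B$. Write its children periodically as $C_0,C_1,\dots$, with $C_0=K_0$ and $C_1=K_1$. Call an index $t$ *good* if $K_t=C_t$ and $\alpha(K_t)=0$. This can be tested by inspecting $K_t$ and sending $O(\log n)$ further bits.

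The players can find an index $t\le n$ that is not good. If $B\not\subseteq X'$, Bob names an index with $C_t\not\subseteq X'$. Otherwise $|B|\le s<|A|$. In that case they inspect $B$, and Alice names an index with $K_t\not\subseteq B$.

Now use binary search on the property "$t-1$ and $t$ are both good". It finds an index $t$ with this property such that $t+1$ is not good. Suppose that $\alpha(K_{t+1})=0$. By Claim 2, $K_{t+1}$ is a neighbour of $C_t$ for Bob. It differs from $K_{t-1}=C_{t-1}$, so it equals $C_{t+1}$. Then $t+1$ is good, a contradiction. This proves Claim 4.

Once this child is found, the other children of $A$ are paired along the cycle. The term of $A$ in (5) is the sum of $\alpha(K)+\alpha(L)$ over these pairs. Each summand is nonnegative by Claim 2. It is evaluated by at most two more inspections, since a child with more than $s$ vertices has $\alpha=1$.

We have now written $\sigma$ as a sum of $O(n)$ nonnegative terms. We pad the lists with zeros, so that their lengths do not depend on the input. Each term is determined by the opening, which uses $O(\log n+\nu_s(G)\log^3n)$ bits, followed by $O(s\log^2n)$ bits. ∎

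**Remark** The square root in Theorem 1.1 comes from balancing two costs. Alice must learn a few vertices for each minimal large blossom, and the players compare small blossoms by sending them in full. A smaller exponent by this method would require avoiding one of these costs.
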